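# Horizon-Independent Superlinear Convergence and Optimal Complexity for PANOC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the superlinear convergence theorem for PANOC, the line-search method of Stella, Themelis, Sopasakis and Patrinos for nonlinear model predictive control (NMPC). That theorem is asymptotic, and assumes both a strictly differentiable residual and the Dennis–Moré condition. We construct Hessian-free directions with which PANOC converges superlinearly on piecewise smooth problems without either assumption. For uniformly conditioned problems with stable linearized dynamics, the rate and the radius of convergence depend neither on the horizon $N$ nor on complementarity margins. If the smooth pieces have Lipschitz derivatives, convergence is quadratic and accuracy $\varepsilon$ is reached with $O(N\log\log(1/\varepsilon))$ operations in total and $O(N)$ memory. We show that this bound is optimal, and that standard quasi-Newton and semismooth Newton directions can remain linearly convergent for $N$ iterations.

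## I. Introduction

A predictive controller solves an optimal control problem at every sampling instant, so the dependence of the solver's cost on horizon and accuracy matters. For smooth unconstrained problems, a Riccati recursion delivers the Newton step in $O(N)$ operations [2], and $O(\log\log(1/\varepsilon))$ steps suffice from a good initial guess. This paper shows that the same total cost is achievable with input constraints, nonsmooth input penalties and soft state constraints.

### A. Problem framework and motivation

PANOC [1] combines forward-backward splitting (FBS) with arbitrary update directions through a line search. Its main theorem [1, Thm. III.5] asserts unit stepsizes and a superlinear rate under three hypotheses:

- the iterates converge to a strong local minimum;
- the fixed-point residual and the gradient of the forward-backward envelope are strictly differentiable there;
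- the directions satisfy the Dennis–Moré condition.

The theorem does not say when the fast phase starts. A Newton step is accurate when it is computed on the right active set, and over a long horizon there can be nearly active constraints at every scale. In Section IV we give a strongly convex example on which even exact semismooth Newton directions converge linearly for $N$ iterations, however small the initial error. Sequential quadratic programming moves this difficulty into its subproblems.

### B. Contributions and related works

We leave PANOC unchanged and specify its directions. Our results are as follows.

1. Convergence is Q-superlinear without differentiability of the residual, strict complementarity, or an assumed Dennis–Moré condition. Radius and rate depend only on the quantities listed in Assumption 1, and not otherwise on $N$ (Theorem 7).
2. With Lipschitz derivatives the rate is Q-quadratic and the total cost, all linear algebra included, is $O(N\log\log(1/\varepsilon))$. No deterministic method does better (Theorem 11).
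3. Uniformly conditioned linear MPC problems with stable dynamics are solved exactly, from any initial guess, in $O(N\log N)$ operations (Corollary 8).

Related methods cover Broyden directions [3], locally Lipschitz gradients [4], nonisolated minima [5], Riccati-based Gauss–Newton directions [6] and larger stepsizes [7]. Superlinear convergence without strict complementarity is known for a fixed problem, notably for Gfrerer's semismooth* variant of PANOC [8] and for active-set Newton methods [9]. These results provide no fast phase that is uniform in $N$. Size-dependent iteration counts of active-set methods are studied in [10].

Horizon-uniform *linear* rates are known for overlapping decompositions [11], [12]. Interior-point methods for convex problems of small treewidth cost $N\log(1/\varepsilon)$ up to further logarithmic factors [13], [14], and do not need our conditioning assumptions. To our knowledge, no earlier bound for the class considered here is both linear in $N$ and $o(\log(1/\varepsilon))$.

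Several ingredients are borrowed. Describing nonsmoothness through absolute values follows Griewank [15]. Identifying constraints from an error bound goes back to [16], and imposing both branches of undecided constraints in a least-squares step is the idea of [9]. Fixing constraints scale by scale is in the spirit of Tardos [17]. Computing on overlapping windows follows [11], elimination on a tree follows [18], and searching a tree for large coordinates appears in [13]. The exponential weights in Lemma 4 are the usual Combes–Thomas argument. What is new is the scheme that combines these tools and the accounting that bounds its cost.

Section II states the problem and the assumptions, Section III constructs and analyzes the directions, and Section IV proves the lower bounds.

## II. Problem Formulation

Consider
$$
\operatorname{minimize}\ \sum_{n=0}^{N-1}\ell_n(x_n,u_n)+g_n(u_n)\quad\text{subject to}\quad x_0=\bar x,\quad x_{n+1}=f_n(x_n,u_n),\tag{1}
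$$
where $f_n,\ell_n$ are continuously differentiable, and $g_n$ is proper, lower semicontinuous and bounded below. No convexity is assumed. A terminal cost can be absorbed in $\ell_{N-1}$.

Eliminating the states leaves the cost $\varphi(u)=\ell(u)+g(u)$, with $g(u)=\sum_n g_n(u_n)$. As in [1], $\nabla\ell$ is $L$-Lipschitz, $\inf\varphi>-\infty$, and
$$
0<\gamma<1/L,\qquad 0<\sigma<\bar\sigma:=\gamma(1-\gamma L)/2 .
$$
We write $|\cdot|$ for the Euclidean norm on one stage, $\|\cdot\|$ for the Euclidean norm on the horizon, and $\|u\|_\infty=\max_n|u_n|$.

The forward-backward mapping, residual and envelope are
$$
T(u)=\operatorname{prox}_{\gamma g}(u-\gamma\nabla\ell(u)),\qquad R(u)=\tfrac1\gamma(u-T(u)),
$$
$$
\varphi_\gamma(u)=\min_v\Big\{\ell(u)+\langle\nabla\ell(u),v-u\rangle+g(v)+\tfrac1{2\gamma}\|v-u\|^2\Big\}.
$$
For $\bar u\in T(u)$, $r=(u-\bar u)/\gamma$ and any $u'$,
$$
\varphi_\gamma\le\varphi,\qquad \varphi(\bar u)\le\varphi_\gamma(u)-\bar\sigma\|r\|^2,\tag{2}
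$$
$$
\varphi_\gamma(u')\le\varphi_\gamma(u)+2\|r\|\,\|u'-u\|+\tfrac1\gamma\|u'-u\|^2.\tag{3}
$$
Inequalities (2) are [1, Prop. III.1]. To obtain (3), take $v=\bar u$ in the definition of $\varphi_\gamma(u')$ and use Lipschitz continuity of $\nabla\ell$.

Given $r^k\in R(u^k)$ and a direction $d^k$, PANOC sets
$$
u^{k+1}=u^k-(1-\tau_k)\gamma r^k+\tau_kd^k,
$$
where $\tau_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$
\varphi_\gamma(u^{k+1})\le\varphi_\gamma(u^k)-\sigma\|r^k\|^2.\tag{4}
$$
For any directions, the residuals are square summable and all cluster points are fixed points of $T$ [1, Thm. III.3].

### A. Handling nonsmoothness

The mapping $T$ is evaluated by a *sweep*. The states are computed forward from $x_0=\bar x$, and then the adjoints backward from $p_N=0$, according to
$$
\begin{aligned}
x_{n+1}&=f_n(x_n,u_n),\\
p_n&=\nabla_x\ell_n(x_n,u_n)+\nabla_xf_n(x_n,u_n)p_{n+1},\\
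\bar u_n&\in\operatorname{prox}_{\gamma g_n}\big(u_n-\gamma\nabla_u\ell_n(x_n,u_n)-\gamma\nabla_uf_n(x_n,u_n)p_{n+1}\big).
\end{aligned}\tag{5}
$$
Here $\nabla f_n$ denotes a transposed Jacobian. Let $S_n$ be the stage map $(x_n,u_n,p_{n+1})\mapsto(x_{n+1},p_n,\bar u_n)$.

As in automatic differentiation, we suppose that $S_n$ is available as a *program*, meaning a list of scalar variables. The first variables are the arguments of $S_n$. Every later one is either a *kink* $a=|c|$, with $c$ an earlier variable, or the value of a *smooth instruction* $\psi$ applied to earlier variables. Some variables are designated as outputs.

**Assumption 1.** Let $u^\star\in T(u^\star)$, and let $z_n^\star=(x_n^\star,u_n^\star,p_{n+1}^\star)$ be given by its sweep. There are $q\in\mathbb N$, $K\ge1$, $\kappa>0$, $\rho\in(0,1)$, $\bar r\in(0,\infty]$, and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$, such that the following hold.

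**(A1)** Each stage has a program with at most $q$ variables. Let $\psi$ be a smooth instruction and $y^\star$ its argument when the program is run at $z_n^\star$. Then $\psi$ is defined on the ball of radius $\bar r$ around $y^\star$, $|\nabla\psi(y^\star)|\le K$, and
$$
|\psi(y)-\psi(y')-\langle\nabla\psi(y^\star),y-y'\rangle|\le\omega(t)|y-y'|\quad\text{if }\ |y-y^\star|,|y'-y^\star|\le t\le\bar r .
$$
If $|z-z_n^\star|\le\bar r$ and all arguments stay in these balls, then $S_n(z)$ is single valued and equals the output of the program.

**(A2)** The matrices $A_n=\nabla_xf_n(x_n^\star,u_n^\star)^\top$ satisfy $\|A_{n-1}\cdots A_m\|\le K\rho^{n-m}$ for $m<n$.

**(A3)** If $\|u-u^\star\|_\infty\le\bar r$, then $\varphi(u)\ge\varphi(u^\star)$ and $\|u-u^\star\|\le\kappa\operatorname{dist}(0,R(u))$.

Condition (A1) only asks each smooth instruction to be strictly differentiable at one point. Kinks may have zero or arbitrarily small arguments at the solution.

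Continuous piecewise affine maps are compositions of affine maps, maxima and minima [19], and therefore have such programs. This covers polyhedral input constraints, $\ell_1$ and $\ell_\infty$ penalties, and soft state constraints defined by polyhedra. The projection $z/\sqrt{\max\{1,|z|^2\}}$ covers Euclidean balls and, by Moreau's identity, group sparsity penalties.

If $f_n,\ell_n\in C^2$, the hypotheses of [1, Thm. III.5] imply (A1) with no kinks. Indeed, $\operatorname{prox}_{\gamma g}=T\circ(\mathrm{id}-\gamma\nabla\ell)^{-1}$ is then strictly differentiable at the relevant point. The next result shows that, for a single problem, (A2) and (A3) add no restriction.

**Proposition 1 (Strong local minimality).** *Let $u^\star\in T(u^\star)$ satisfy (A1).*

*(i) If $u^\star$ is a strong local minimum of $\varphi$, then Assumption 1 holds for suitable $K,\kappa,\rho,\bar r$.*

*(ii) If the $g_n$ are convex and $\ell$ is $\mu$-strongly convex on $\{\|u-u^\star\|_\infty\le\bar r\}$, then (A3) holds with $\kappa=2/\mu$.*

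*Proof.* (i) Condition (A2) involves finitely many products, so it holds for large $K$. By (A1), $R$ is Lipschitz near $u^\star$ and directionally differentiable at $u^\star$. If the error bound in (A3) failed for all $\kappa$ and $\bar r$, there would thus be a unit vector $h$ with $R(u^\star+th)=o(t)$. Summing (3) over ever finer partitions of the segment gives
$$
\varphi_\gamma(u^\star+th)-\varphi(u^\star)\le2\int_0^t\|R(u^\star+sh)\|\,ds=o(t^2).
$$
On the other hand, $T(u^\star+th)=u^\star+th+o(t)$. By (2) and quadratic growth, the left-hand side is at least a positive multiple of $t^2$, a contradiction.

(ii) Minimality follows from convexity. Let $\Delta=\nabla\ell(u)-\nabla\ell(u^\star)$. Monotonicity of $\partial g$ gives $\langle R(u)-\Delta,\,u-u^\star-\gamma R(u)\rangle\ge0$. Hence
$$
\mu\|u-u^\star\|^2\le\langle\Delta,u-u^\star\rangle\le(1+\gamma L)\|R(u)\|\,\|u-u^\star\|.\qquad\blacksquare
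$$

From now on Assumption 1 is in force. A *constant* is a positive number depending only on $q,K,\kappa,\rho,\bar r,\omega,\gamma,L,\sigma$. In particular, it does not depend on $N$. The letter $C$ denotes constants that may change from line to line.

An *operation* is an exact arithmetic operation, square root, comparison or memory access, or one evaluation of $f_n,\ell_n,g_n,\omega$ or an instruction.

## III. Forward-Backward Newton-Type Directions

Let $w_n$ collect all variables of stage $n$, let $w(u)=(w_0,\dots,w_{N-1})$ be the result of the sweep at $u$, and put $w^\star=w(u^\star)$. For a vector $v$ of this format, $c_i(v)$ and $a_i(v)$ are the entries holding the argument and the value of kink $i$. We write
$$
c_i^\star=c_i(w^\star),\qquad e=\|u-u^\star\|_\infty,\qquad\xi=\|R(u)\|_\infty .
$$

### A. Locality of forward-backward steps

A sweep can also be run on a window of stages $[m,n]$, from the data $x_m$, $u_m,\dots,u_n$ and $p_{n+1}$. Let $\lambda=(1+\rho)/2$.

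**Lemma 2 (Sweeps).** *There is a constant $r_1$ such that a window sweep is well defined if each datum is within $r_1$ of its optimal value. The difference of two such sweeps satisfies, for $j\in[m,n]$,*
$$
|\Delta w_j|\le C\Big(\lambda^{j-m}|\Delta x_m|+\lambda^{n-j}|\Delta p_{n+1}|+\sum_{l=m}^n\lambda^{|j-l|}|\Delta u_l|\Big).\tag{6}
$$

*Proof.* By (A1) there is a constant $r_0$ such that the variables of a stage are $C$-Lipschitz functions of $(x,u,p)$ when each of these is within $r_0$ of its optimal value. The second output of $S_j$ is affine in $p$, with matrix $\nabla_xf_j(x,u)$. Subtracting its values at $p_{j+1}^\star+r_0h$ and $p_{j+1}^\star$, for $|h|=1$, shows that $\nabla_xf_j$ is $C$-Lipschitz there.

On a smaller ball of constant radius, $\nabla_xf_j^\top$ is therefore within $\epsilon=(1-\rho)/(2K)$ of $A_j$. Expand a product of $l$ consecutive matrices perturbed by at most $\epsilon$, and apply (A2) to the unperturbed runs. Its norm is at most $K(\rho+K\epsilon)^l=K\lambda^l$.

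For two sweeps that remain in these balls, the mean value theorem gives such perturbed matrices $\tilde A_j,\hat A_j$ with
$$
|\Delta x_{j+1}-\tilde A_j\Delta x_j|\le C|\Delta u_j|,\qquad
|\Delta p_j-\hat A_j^\top\Delta p_{j+1}|\le C(|\Delta x_j|+|\Delta u_j|).\tag{7}
$$
Solve the first recursion forward and the second backward. Since $\sum_{i\ge\max\{j,l\}}\lambda^{2i-j-l}\le C\lambda^{|j-l|}$, this gives (6). Applying the same estimates inductively against the optimal sweep shows that, for a small constant $r_1$, the sweep never leaves the balls. ∎

In particular, $w(\cdot)$ and $T$ are $C$-Lipschitz on $\{e\le r_1\}$ in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Let $V=\varphi_\gamma-\varphi(u^\star)$. After decreasing $r_1$, conditions (2), (3) and (A3) give, on this set,
$$
\tfrac{\bar\sigma}{\kappa^2}\|u-u^\star\|^2\le\bar\sigma\|R(u)\|^2\le V(u)\le\tfrac1\gamma\|u-u^\star\|^2 .\tag{8}
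$$
Consequently, for a constant $\beta<1$,
$$
V(T(u))\le V(u)-\bar\sigma\|R(u)\|^2\le\beta^2V(u).\tag{9}
$$

We now improve one stage of an approximation $v$ of $w^\star$ at a cost independent of $N$. For an integer $\theta\ge1$, define $\operatorname{refine}_\theta(v,n)$ as follows.

Take the window $[n-\theta^2,n+\theta^2]\cap[0,N-1]$ and read its data from $v$. At an end of the horizon, use the exact boundary value $\bar x$ or $0$ instead. Keeping the boundary data fixed, repeat $\theta$ times: sweep the window and replace every $u_j$ by $\bar u_j$. Sweep once more and return the variables of stage $n$. This costs $C\theta^3$ operations.

**Lemma 3 (Local refinement).** *There are constants $C_1,r_2$ and numbers $\eta_\theta\to0$, depending only on $\theta$ and on constants, such that:*

*(i) if $\|v-w^\star\|_\infty\le\delta\le C_1^{-\theta}$, then $|\operatorname{refine}_\theta(v,n)-w_n^\star|\le\eta_\theta\delta$;*

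*(ii) if $e\le r_2$, then $\xi\le Ce$ and $e\le C\xi$.*

*Proof.* (i) Let $w^0,\dots,w^\theta$ be the window sweeps. Let $\tilde u^0$ agree with the controls of $v$ on the window and with $u^\star$ elsewhere, and set $\tilde w^j=w(T^j(\tilde u^0))$. By (6), both sequences stay within $C^{\theta+1}\delta$ of $w^\star$ at every stage. For large $C_1$, estimates (6), (8) and (9) thus apply throughout.

Since $\|\tilde u^0-u^\star\|\le2\theta\delta$, (8) and (9) give
$$
\|\tilde w^j-w^\star\|\le C\theta\beta^j\delta .
$$
The restriction of $\tilde w^j$ to the window is itself a window sweep. At an end of the horizon, its boundary datum agrees with that of $w^j$. Any other end of the window is at distance $\theta^2$ from $n$, and there the boundary data differ by at most $C\theta\delta$.

Put $D_j=\max_l\lambda^{|l-n|/2}|w_l^j-\tilde w_l^j|$, with $l$ ranging over the window, and $D_{-1}=0$. By (6),
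$$
D_j\le C\big(D_{j-1}+\theta\lambda^{\theta^2/2}\delta\big).
$$
The claim follows with $\eta_\theta=C\theta\beta^\theta+C^{\theta+2}\theta\lambda^{\theta^2/2}$.

(ii) The first bound is Lipschitz continuity. For the second, take $v=w(u)$, so that $\|v-w^\star\|_\infty\le Ce$. By (i), there are constants $\theta_1,r_2$ for which $|\operatorname{refine}_{\theta_1}(v,n)-w_n^\star|\le e/2$.

The first window sweep reproduces $w(u)$, so the first update moves each control by at most $\gamma\xi$. By (6), each later update is at most $C$ times the previous one in $\|\cdot\|_\infty$. Hence $|u_n-u_n^\star|\le C\xi+e/2$ for every $n$. ∎

### B. Least-squares Newton steps

Regard all entries of $w$ as independent unknowns. Let $G(w)=0$ collect the following equations:

- each variable defined by a smooth instruction equals the value of that instruction;
- states and adjoints match between consecutive stages, with $x_0=\bar x$ and $p_N=0$;
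- $u_n=\bar u_n$ for every $n$.

Kinks are left out. We assign the matching conditions between stages $n-1$ and $n$ to block $n$, so that this block depends only on $(w_{n-1},w_n)$. Then $G(w^\star)=0$, and the Jacobian $J$ of $G$ at $w^\star$ is block bidiagonal with blocks of norm at most $C$.

Let $0<e\le r_2$ and $w=w(u)$. Form $\hat J$ by replacing the gradient of each smooth instruction with forward differences at $w$, using increment $\xi$. Set $\hat G(v)=G(w)+\hat J(v-w)$. Since $\|w-w^\star\|_\infty\le C\xi$, (A1) gives, after decreasing $r_2$,
$$
\|\hat J-J\|\le C\omega(C\xi),\qquad \nu:=\|\hat G(w^\star)\|_\infty\le C\xi\,\omega(C\xi).\tag{10}
$$

A *pattern* $s$ assigns to each kink a value $s_i\in\{-1,0,1\}$, with $0$ meaning *undecided*. It is *correct* if $s_ic_i^\star>0$ whenever $s_i\ne0$. Define the affine map $\Lambda_s$ by appending to each block of $\hat G(v)$ the following entries for its kinks:
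$$
a_i(v)-s_ic_i(v)\quad\text{if }s_i\ne0,\qquad\qquad\big(a_i(v),\,c_i(v)\big)\quad\text{if }s_i=0 .
$$
Let $M_s$ be the linear part of $\Lambda_s$, let $v_s$ minimize $\|\Lambda_s(\cdot)\|$, and put
$$
\chi_s=\max\{|c_i^\star|:s_i=0\}\qquad(\max\emptyset=0).
$$
For $\alpha\in(0,1)$, let $W_n$ multiply block $m$ of a vector by $\alpha^{|m-n|}$.

**Lemma 4 (Least-squares estimates).** *There are constants $r_3\le r_2$ and $\alpha<1$ such that, if $0<e\le r_3$ and $s$ is correct, then $M_s$ is injective and:*

*(i) $\|v_s-w^\star\|_\infty+\|\Lambda_s(v_s)\|_\infty\le C(\chi_s+\nu)$;*

*(ii) every undecided kink $i$ of stage $n$ satisfies $|c_i^\star|\le C(\|W_n\Lambda_s(v_s)\|+\nu)$;*

*(iii) $\|\Lambda_s(v_s)\|^2\le2\sum_{s_i=0}|c_i^\star|^2+N\nu^2$.*

*Proof.* We first lift the error bound (A3) to all variables. For $v$ near $w^\star$, with controls $u'$, let
$$
F(v)=\big(G(v),\,(a_i(v)-|c_i(v)|)_i\big).
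$$
By induction over the instructions, $v_n$ differs by at most $C|F_n(v)|$ from the list that the program produces from the same arguments. Thus the states and adjoints in $v$ satisfy their recursions (5) and boundary conditions up to errors of total norm $C\|F(v)\|$.

Adding these errors to (7) and using Young's convolution inequality gives $\|v-w(u')\|\le C\|F(v)\|$. The equations $u_n=\bar u_n$ then give $\|R(u')\|\le C\|F(v)\|$. By (A3) and Lemma 2,
$$
\|v-w^\star\|\le C\|F(v)\| .
$$

Put $v=w^\star+th$ and let $t\downarrow0$. We obtain $\|h\|\le C(\|Jh\|+\|E(h)\|)$ for all $h$, where
$$
E_i(h)=\begin{cases}a_i(h)-\operatorname{sgn}(c_i^\star)\,c_i(h)&\text{if }c_i^\star\ne0,\\ a_i(h)-|c_i(h)|&\text{if }c_i^\star=0.\end{cases}
$$
By (10), for small $r_3$ this yields
$$
\|h\|\le C\big(\|\hat Jh\|+\|E(h)\|\big).\tag{11}
$$
Since $s$ is correct, $|E_i(h)|$ is at most $\sqrt2$ times the norm of the entries of $M_sh$ associated with kink $i$. Hence $\|h\|\le C\|M_sh\|$, which proves injectivity.

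For any block tridiagonal matrix $H$ with blocks of norm at most $C$,
$$
\|(HW_n-W_nH)h\|\le C(\alpha^{-1}-1)\|W_nh\| .
$$
Also $E(W_nh)=W_nE(h)$, because each kink lies in a single stage. Apply (11), and the bound $\|h\|\le C\|M_s^\top M_sh\|$, to $W_nh$. Choosing the constant $\alpha$ close to one absorbs the commutators, and leaves
$$
\|W_nh\|\le C\big(\|W_n\hat Jh\|+\|W_nE(h)\|\big),\qquad \|W_nh\|\le C\|W_nM_s^\top M_sh\|.\tag{12}
$$

Now take $h=v_s-w^\star$. The only entries of $\Lambda_s(w^\star)$ that can be nonzero are $\hat G(w^\star)$ and the pairs $(|c_i^\star|,c_i^\star)$ of undecided kinks. Minimality of $v_s$ proves (iii).

The normal equations read $M_s^\top M_sh=-M_s^\top\Lambda_s(w^\star)$. The second bound in (12) therefore gives $|h_n|\le C(\chi_s+\nu)$ for every $n$. Together with $\Lambda_s(v_s)=\Lambda_s(w^\star)+M_sh$, this proves (i).

Finally, $\hat Jh=\hat G(v_s)-\hat G(w^\star)$ and $E(h)=E(v_s)$. The first bound in (12) gives $|h_n|\le C(\|W_n\Lambda_s(v_s)\|+\nu)$. For an undecided kink, $c_i(v_s)$ is an entry of $\Lambda_s(v_s)$ and $|c_i^\star|\le|c_i(v_s)|+|h_n|$. This proves (ii). ∎

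Part (ii) says that an undecided kink with large $|c_i^\star|$ produces a large residual nearby. We next show how to find such residuals without forming $v_s$. For $h\ge0$ let
$$
\Phi(h)=\sum_{j=0}^{\lceil\log_2N\rceil}\min\{h,2^j\}.
$$
This function is nondecreasing and subadditive, with $\Phi(th)\le t\Phi(h)$ for $t\ge1$ and $\Phi(h)\ge\min\{h,N\}$. Splitting the sum at $2^j=N/t$ gives
$$
\Phi(h)\le 2N/t+h(2+\log_2t)\qquad\text{for all }t\ge1.\tag{13}
$$

**Lemma 5 (Elimination tree).** *As long as $M_s$ is injective, a data structure built with $CN$ operations and memory supports the following tasks:*

*(i) returning $\|\Lambda_s(v_s)\|$, at cost $C$;*

*(ii) reading $v_s$, or changing $s$, at $h\ge1$ stages, at cost $C\Phi(h)$;*

*(iii) listing the stages with $|\Lambda_s(v_s)_n|>\eta$, at cost $C\Phi(\max\{1,\|\Lambda_s(v_s)\|^2/\eta^2\})$.*

*Proof.* Bisect the horizon recursively. At the node $[m,n]$ store the quadratic function
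$$
Q_{m,n}(v_{m-1},v_n)=\min_{v_m,\dots,v_{n-1}}\sum_{j=m}^n|\Lambda_s(v)_j|^2 ,
$$
where $v_{-1}$ is void. If the children of this node are $[m,l]$ and $[l+1,n]$, then $Q_{m,n}$ is the minimum over $v_l$ of $Q_{m,l}+Q_{l+1,n}$.

The eliminated variables occur in no block outside $[m,n]$. By injectivity, the minimizing $v_l$ is therefore a unique affine function of $(v_{m-1},v_n)$, which we also store. Each node is computed from its children in $C$ operations. Minimizing at the root gives $(v_s)_{N-1}$ and proves (i).

The entries of $v_s$ at the boundary of a node yield those at the boundaries of its children in $C$ operations. Reading or changing $h$ stages involves only their ancestors, of which there are at most $\Phi(h)$. This proves (ii).

By optimality, $Q_{m,n}$ evaluated at $v_s$ equals $\sum_{j=m}^n|\Lambda_s(v_s)_j|^2$. For (iii), descend only through nodes where this value exceeds $\eta^2$. Each level contains at most $\|\Lambda_s(v_s)\|^2/\eta^2$ such nodes. ∎

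### C. A superlinearly convergent algorithm with linear cost

The routine below maintains a bound $\delta$ on $|c_i^\star|$ over the undecided kinks. Each *round*, consisting of steps 3 and 4, halves this bound and works only near large residuals. Step 2 skips the scales at which nothing needs to be done.

---

**Algorithm 1.** Direction for PANOC at $u$

**Inputs:** $u$, an integer $\theta\ge1$, the modulus $\omega$.

1. Compute $w=w(u)$ and $\xi$. If $\xi=0$, return $d=0$. Otherwise form $\hat G$ and set
$$\delta=\theta\xi,\qquad\underline\delta=\theta^2\xi\,\omega(\theta\xi).$$
Set $s_i=\operatorname{sgn}c_i(w)$ if $|c_i(w)|>\delta/2$, and $s_i=0$ otherwise. Build the tree.
2. Set $\delta\gets\min\{\delta,\ \theta\|\Lambda_s(v_s)\|\}$. If $\delta\le\underline\delta$, go to step 5.
3. List the stages $m$ with $|\Lambda_s(v_s)_m|>\delta/\theta$. For each stage $n$ within distance $\theta$ of a listed stage, compute $y_n=\operatorname{refine}_\theta(v_s,n)$.
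4. For each undecided kink $i$ of these stages with $|c_i(y_n)|>\delta/4$, set $s_i=\operatorname{sgn}c_i(y_n)$. Update the tree, set $\delta\gets\delta/2$, and go to step 2.
5. For each $n$, let $u_n'$ be the projection of $u_n$ onto the ball of radius $\theta\underline\delta$ centered at the control in $(v_s)_n$. Return $d=T^\theta(u')-u$.

*Safeguard:* return the FBS direction if an evaluation is undefined, if $M_s$ is not injective, or if the number of rounds exceeds $\theta^3N$.

---

Because of the safeguard, the routine always returns a direction, and the global convergence result of [1] applies.

Let $\delta_1,\dots,\delta_P$ be the values of $\delta$ at the start of the successive rounds, and define
$$
b_t=\sum_{i:\,|c_i^\star|\le\delta_t}\frac{|c_i^\star|^2}{\delta_t^2},\qquad B=\sum_{t=1}^Pb_t .
$$
Since $\delta_{t+1}\le\delta_t/2$, each kink contributes at most $1+\frac14+\frac1{16}+\dots$ to $B$, whatever the size of $c_i^\star$. Thus
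$$
B\le\tfrac43qN.\tag{14}
$$

**Proposition 6 (One iteration).** *There are constants $\theta_0,C_0$ such that, if $\theta\ge\theta_0$ and $0<e\le C_0^{-\theta}$, the safeguard is not triggered and:*

*(i) $\|u+d-u^\star\|_\infty\le C_0^\theta\underline\delta$;*

*(ii) $\varphi_\gamma(u+d)\le\varphi_\gamma(u)-\sigma\|R(u)\|^2$;*

*(iii) Algorithm 1 uses $CN$ memory and at most $C\theta^6\big(N+B\log(2+P)\big)$ operations.*

*Proof.* We take $\theta_0$ large enough for the finitely many requirements below. Since $\delta\le\theta\xi\le C\theta e$ throughout, a large $C_0$ ensures the smallness conditions of Lemmas 2–4. By (10), $\nu\le\underline\delta/\theta$.

*Invariant.* We claim that on entering step 2 the pattern is correct and $\chi_s\le\delta$. Initially this follows from $\|w-w^\star\|_\infty\le C\xi\le\delta/2$.

Suppose that it holds on some entry. By Lemma 4(ii),
$$
\chi_s\le C(\|\Lambda_s(v_s)\|+\nu)\le\max\{\theta\|\Lambda_s(v_s)\|,\ \underline\delta\}.
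$$
After step 2 we therefore have
$$
\chi_s\le\max\{\delta,\underline\delta\}.\tag{15}
$$
If a round follows, then $\chi_s\le\delta$ and $\nu\le\delta/\theta$. Lemma 4(i) gives $\|v_s-w^\star\|_\infty+\|\Lambda_s(v_s)\|_\infty\le C\delta$.

At a refined stage, Lemma 3(i) yields $|y_n-w_n^\star|\le C\eta_\theta\delta\le\delta/4$. So every sign assigned in step 4 is correct, and the kinks left undecided there satisfy $|c_i^\star|\le\delta/2$.

At a stage that is not refined, all residual blocks within distance $\theta$ have norm at most $\delta/\theta$. By Lemma 4(ii), its undecided kinks satisfy
$$
|c_i^\star|\le C(\theta^{-1}+\alpha^\theta)\delta\le\delta/2 .
$$
This proves the invariant. In particular, $M_s$ remains injective.

*Number of rounds.* Consider the first $P$ rounds, and let $h_t=\theta^2\|\Lambda_s(v_s)\|^2/\delta_t^2$ at the start of round $t$. Step 2 ensures $h_t\ge1$. The invariant, Lemma 4(iii) and $\delta_t\ge2^{P-t}\underline\delta$ give
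$$
1\le h_t\le2\theta^2b_t+N4^{t-P}.\tag{16}
$$
Summing and using (14), $P\le4q\theta^2N<\theta^3N$. Hence the loop ends without triggering the safeguard.

*Cost.* Round $t$ lists at most $h_t$ stages, refines at most $\min\{3\theta h_t,N\}$ stages, and reads at most $C\theta^2h_t$ stages. By Lemma 5 it costs $C\theta^4\Phi(h_t)$. By (16),
$$
\Phi(h_t)\le2\theta^2\Phi(b_t)+\Phi(N4^{t-P}).
$$
For $P\ge1$, applying (13) with parameters $P$ and $4^j$, respectively, gives
$$
\sum_{t=1}^P\Phi(b_t)\le2N+B(2+\log_2P),\qquad
\sum_{j\ge0}\Phi(N4^{-j})\le N\sum_{j\ge0}4^{-j}(4+2j)\le CN .
$$
Steps 1 and 5 cost $C\theta N$. This proves (iii).

*Accuracy.* On exit, (15) gives $\chi_s\le\underline\delta$, so $\|v_s-w^\star\|_\infty\le\theta\underline\delta$ by Lemma 4(i). Each ball in step 5 thus contains $u_n^\star$, and
$$
|u_n'-u_n^\star|\le\min\{|u_n-u_n^\star|,\ 2\theta\underline\delta\}.\tag{17}
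$$
Each application of $T$ multiplies the error in $\|\cdot\|_\infty$ by at most $C$. For large $C_0$, the final $\theta$ steps therefore remain within $r_1$ of $u^\star$, and (i) follows.

*Acceptance.* By (8), (9), (17) and (A3),
$$
V(u+d)\le\frac{\beta^{2\theta}}{\gamma}\|u'-u^\star\|^2\le\frac{\beta^{2\theta}\kappa^2}{\gamma}\|R(u)\|^2\le(\bar\sigma-\sigma)\|R(u)\|^2 .
$$
Since $V(u)\ge\bar\sigma\|R(u)\|^2$, this proves (ii). ∎

In the next two results $\theta\ge\theta_0$ is fixed, and constants may also depend on it. Write $e_k=\|u^k-u^\star\|_\infty$.

**Theorem 7 (Horizon-independent superlinear convergence).** *Under Assumption 1, run PANOC with the directions of Algorithm 1. There are constants $r_\star,C$, independent of $N$ and of the values $c_i^\star$, such that the following hold if $e_0\le r_\star$.*

*(i) For every $k$, the stepsize is $\tau_k=1$ and*
$$
e_{k+1}\le C\,\omega(Ce_k)\,e_k\le e_k/2 .
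$$

*(ii) The first $k\ge1$ iterations use $CN$ memory and at most $CN(k+\log N)$ operations.*

*(iii) If $\omega(t)=\Omega t$ for some $\Omega>0$, convergence is Q-quadratic. For every $\varepsilon\in(0,\frac1{16})$, an iterate with $e_k\le\varepsilon$ is reached within*
$$
CN\log\log(1/\varepsilon)
$$
*operations.*

*In particular, if $u^\star$ is a cluster point of the iterates, the whole sequence converges to it superlinearly.*

*Proof.* If $e_k=0$, the sequence stays at $u^\star$. Otherwise Proposition 6(ii) shows that (4) holds with $\tau_k=1$. Proposition 6(i) and Lemma 3(ii) give $e_{k+1}\le C\omega(Ce_k)e_k$. Choose $r_\star\le C_0^{-\theta}$ with $C\omega(Cr_\star)\le\frac12$. Then (i) follows by induction.

Give the quantities of iteration $k$ the subscript $k$. We show that a bound like (14) holds for the *whole run*:
$$
\sum_{k\ge0}B_k\le CN.\tag{18}
$$
Consider a kink that contributes to this sum, so that $c_i^\star\ne0$. Let $k'$ be the last iteration having a round with $\delta_t\ge|c_i^\star|$. It exists because $\xi_k\to0$. The kink contributes at most $4/3$ to $B_{k'}$, and nothing afterwards.

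For $k<k'$, claim (i) and Proposition 6(i) give
$$
|c_i^\star|\le\theta\xi_{k'}\le Ce_{k'}\le C2^{k-k'}e_{k+1}\le C2^{k-k'}\underline\delta_k .
$$
All scales used in iteration $k$ exceed $\underline\delta_k$. The contribution of the kink to $B_k$ is therefore at most
$$
\tfrac43|c_i^\star|^2/\underline\delta_k^2\le C4^{k-k'} .
$$
Summing over $k$ and over the at most $qN$ kinks proves (18).

Testing (4) costs $CN$. By Proposition 6(iii) and (18), the first $k$ iterations cost at most
$$
CN\Big(k+\max_{j<k}\log(2+P_j)\Big).\tag{19}
$$
Since $P_j\le\theta^3N$, this proves (ii).

In case (iii), claim (i) reads $e_{k+1}\le Ce_k^2$ with $Ce_0\le\frac12$. Hence $e_k\le\varepsilon$ after at most $C\log\log(1/\varepsilon)$ iterations. Before that, $\xi_j\ge\varepsilon/C$, and the scales of iteration $j$ lie between $\theta^3\Omega\xi_j^2$ and $\theta\xi_j$. They at least halve in each round, so $P_j\le C\log(1/\varepsilon)$. Substituting in (19) proves (iii). ∎

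**Corollary 8 (Linear MPC).** *Let the dynamics be affine and satisfy (A2), let the $g_n$ be convex, and let $\ell$ be $\mu$-strongly convex. Suppose that (A1) holds with affine instructions and $\bar r=\infty$, and take $\omega\equiv0$ and $\kappa=2/\mu$. Then $u^1=u^\star$ for every $u^0$, at a cost of at most $CN\log(2N)$ operations.*

*Proof.* Proposition 1(ii) gives (A3) globally. Smallness was used above only to remain in balls of radius $\bar r$, to keep $\nabla_xf_n^\top$ close to $A_n$, and to make $\omega$ small. All three requirements are now void, so Proposition 6 applies at every $u\ne u^\star$ with $\underline\delta=0$. The cost follows from (14) and $P\le\theta^3N$. ∎

**Remark 9 (Unknown constants).** In the Lipschitz case, the routine can be run without knowing $\theta_0$ or $\Omega$, at a slightly higher cost. The proof of Proposition 6 uses the definition of $\underline\delta$ only through $\nu\le\underline\delta/\theta$. For large $\theta$, this also holds with $\underline\delta=\theta^3\xi^2$. Make this choice, and take
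$$
\theta=\lceil\log\log(16+1/\xi_k)\rceil
$$
at iteration $k$. Then $C_0^\theta$ is bounded by a power of $\log(1/e_k)$ near the solution, so Proposition 6 applies once $e_k$ is below a constant. It gives unit stepsizes and $e_{k+1}\le e_k^2\log^C(1/e_k)$. By Proposition 6(iii) and (14), accuracy $\varepsilon$ costs at most $CN(\log\log(1/\varepsilon))^8$ operations.

## IV. Lower Bounds

### A. Standard directions

Theorem 7 is false for the usual directions. Consider the scalar problem
$$
f_n(x,u)=u,\qquad\ell_n(x,u)=\tfrac12(u-x/2)^2+\eta u,\qquad\bar x>0,\tag{20}
$$
where $g_n$ is the indicator of $[0,\infty)$. Here $A_n=0$, and the eigenvalues of $\nabla^2\ell$ lie in $[\frac14,\frac94]$. Assumption 1 thus holds uniformly in $N$, $\bar x$ and $\eta$.

For $\eta=0$ the solution is $u_n^\star=2^{-n-1}\bar x$. Fix $\eta>0$ so small that $2^{-n-2}\bar x\le u_n^\star\le\bar x$ for all $n$. The residual is then affine near $u^\star$, so the regularity hypotheses of [1, Thm. III.5] hold.

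**Proposition 10 (A long linear phase).** *Run PANOC on (20) from $u^0=0$. Suppose that each $d^k$ either lies in $\operatorname{span}\{r^0,\dots,r^k\}$, or solves $J_kd^k=-r^k$ with $J_k$ in the Clarke Jacobian of $R$ at $u^k$. Then*
$$
e_k\ge2^{-k-2}e_0\qquad\text{for all }k<N .
$$

*Proof.* We show by induction that $u_n^k=0$ for $n\ge k$. If this holds at iteration $k$, then $\partial\ell(u^k)/\partial u_n=\eta>0$ for $n\ge k+1$. For these indices $R(u)_n=u_n/\gamma$ near $u^k$. Hence $r_n^k=0$, and either type of direction has $d_n^k=0$. It follows that $u_n^{k+1}=0$. Finally, $e_k\ge u_k^\star\ge2^{-k-2}\bar x\ge2^{-k-2}e_0$. ∎

The span condition covers BFGS, L-BFGS, Broyden and Anderson directions initialized with multiples of the identity. Since $\bar x$ is arbitrary, the example can be placed in any neighborhood of the solution. With one full sweep per iteration, these methods need order $N\min\{N,\log(e_0/\varepsilon)\}$ operations.

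### B. Arbitrary algorithms

The next result applies the classical resisting-oracle argument for scalar root finding (cf. [20]) to each stage.

**Theorem 11 (Optimality).** *There are fixed values of the quantities in Assumption 1, with $\omega(t)=\Omega t$, for which the following holds. Let $\delta_0\in(0,1]$. Suppose that a deterministic algorithm accesses the problem by evaluating stage functions and their derivatives, and returns a point within $\varepsilon$ of $u^\star$ in $\|\cdot\|_\infty$ whenever $e_0\le\delta_0$. Then, on some instance, it makes at least*
$$
N\big(\log_2\log(1/\varepsilon)-c_0\big)
$$
*evaluations, where $c_0$ depends only on $\delta_0$.*

*Proof.* Take scalar controls, $f_n\equiv0$, $g_n\equiv0$ and $u^0=0$, with $\ell_n$ depending on $u_n$ alone. Fix a smooth function $\zeta$ supported in $[-1,1]$, equal to one on $[-\frac12,\frac12]$, and with zero integral. Choose $c\in(0,\frac14]$ with $c|\zeta'|\le\frac12$.

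After $j$ queries to a stage, we maintain a candidate $\psi_j$ for $\ell_n'$ and an interval $I_j=(z_j-\delta_j,z_j+\delta_j)$. This interval contains no query, and $\psi_j(t)=t-z_j$ on it. Initially $z_0=0$ and $\psi_0(t)=t$. At the next query, set
$$
\delta_{j+1}=c\delta_j^2,\qquad z_{j+1}=z_j\pm\delta_{j+1},\qquad\psi_{j+1}(t)=\psi_j(t)\mp\delta_{j+1}\,\zeta\Big(\frac{t-z_j}{\delta_j}\Big).
$$
Choose the sign so that $I_{j+1}$ excludes the query, and answer according to $\psi_{j+1}$. The perturbation and its primitive vanish outside $I_j$, so all earlier answers remain valid.

Each $I_{j+1}$ lies where the preceding perturbations are constant. Hence $\frac12\le\psi_j'\le\frac32$ and $|\psi_j''|\le c\max|\zeta''|$ for every $j$. By Proposition 1(ii), Assumption 1 holds uniformly.

Suppose that the algorithm stops after $j$ queries to this stage. Both choices of $\psi_{j+1}$ are consistent with the answers, and their zeros lie in $I_0$ at distance $2\delta_{j+1}$ from each other. Correctness requires
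$$
\varepsilon\ge\delta_{j+1}=c^{-1}(c\delta_0)^{2^{j+1}},
$$
which implies $j\ge\log_2\log(1/\varepsilon)-c_0$. This holds for each of the $N$ stages. ∎

## V. Conclusions

With suitable directions, PANOC converges superlinearly on piecewise smooth optimal control problems without strict complementarity or an assumed Dennis–Moré condition. Under uniform conditioning and stability, the radius and the rate are independent of the horizon. With Lipschitz derivatives, the local complexity is $\Theta(N\log\log(1/\varepsilon))$, as for unconstrained problems.

The directions need access to the stage programs and use a finite inner loop, whose cost is included in all bounds. The analysis assumes exact arithmetic, the constants have not been optimized, and no claim is made about practical running times.

Open questions include *(i)* uniform bounds when the dynamics are only stabilizable, *(ii)* mesh refinement on a fixed time interval, where $\rho\to1$, and *(iii)* hard state constraints.

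## References

[1] L. Stella, A. Themelis, P. Sopasakis, P. Patrinos, "A simple and efficient algorithm for nonlinear model predictive control," *IEEE CDC*, pp. 1939–1944, 2017.

[2] J. C. Dunn, D. P. Bertsekas, "Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems," *J. Optim. Theory Appl.* 63, 1989.

[3] A. Themelis, L. Stella, P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms," *SIAM J. Optim.* 28, 2018.

[4] A. De Marchi, A. Themelis, "Proximal gradient algorithms under local Lipschitz gradient continuity," *J. Optim. Theory Appl.* 194, 2022.

[5] M. Ahookhosh, A. Themelis, P. Patrinos, "A Bregman forward-backward linesearch algorithm for nonconvex composite optimization: superlinear convergence to nonisolated local minima," *SIAM J. Optim.* 31, 2021.

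[6] P. Pas, A. Themelis, P. Patrinos, "Gauss-Newton meets PANOC: a fast and globally convergent algorithm for nonlinear optimal control," arXiv:2212.04391.

[7] A. Bodard, P. Pas, A. Themelis, P. Patrinos, "PANOC-lite: a simpler and more efficient algorithm for composite minimization," arXiv:2604.14503.

[8] H. Gfrerer, "On a globally convergent semismooth* Newton method in nonsmooth nonconvex optimization," arXiv:2403.10142.

[9] A. N. Daryina, A. F. Izmailov, M. V. Solodov, "A class of active-set Newton methods for mixed complementarity problems," *SIAM J. Optim.* 15, 2004.

[10] I. P. A. Papadopoulos, M. Hintermüller, "Mesh-dependent iteration count growth in primal-dual active set strategies," arXiv:2607.26622.

[11] S. Na, S. Shin, M. Anitescu, V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," arXiv:2005.06674.

[12] S. Na, M. Anitescu, M. Kolar, "A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming," arXiv:2107.11560.

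[13] S. Dong, Y. T. Lee, G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," *STOC*, 2021.

[14] Y. Gu, Z. Song, L. Zhang, "Faster algorithms for structured linear and kernel support vector machines," arXiv:2307.07735.

[15] A. Griewank, "On stable piecewise linearization and generalized algorithmic differentiation," *Optim. Methods Softw.* 28, 2013.

[16] F. Facchinei, A. Fischer, C. Kanzow, "On the accurate identification of active constraints," *SIAM J. Optim.* 9, 1998.

[17] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.* 34, 1986.

[18] I. Nielsen, D. Axehill, "An O(log N) parallel algorithm for Newton step computation in model predictive control," *IFAC World Congress*, 2014.

[19] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

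[20] R. Brent, S. Winograd, P. Wolfe, "Optimal iterative processes for root-finding," *Numer. Math.* 20, 1973.
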